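# POSTERIOR PROPRIETY AND HARRIS ERGODICITY IN THE BAYESIAN ENVELOPE MODEL: SHORT PROOFS AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

The Bayesian envelope model of Khare, Pal and Su [*Ann. Statist.* **45** (2017) 196–222] rests on two theorems, one giving two sufficient conditions for posterior propriety and one asserting Harris ergodicity of a Gibbs sampler. We give short, self-contained treatments of both. The propriety theorem is false as stated for some of the improper priors that it allows. By splitting the model into univariate regressions, we determine exactly when it holds, for almost every data set under its first condition and for every data set under its second. In particular, the first condition is sufficient for the uniform Haar prior. We then show that whenever the posterior is proper, the Gibbs sampler converges in total variation from every starting point, for any systematic or state-independent random scan that uses all the updates. The proof replaces the construction of paths through the parameter space by one derivative and an inequality for orthogonal projections.

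*MSC2020 subject classifications.* Primary 62F15; secondary 60J22, 62H12.

*Key words and phrases.* Envelope model, improper prior, Gibbs sampling, Harris recurrence, alternating projections.

## 1. Introduction.

**1.1. *Background.*** The envelope model of Cook, Li and Chiaromonte [5] relates a response $Y\in\mathbb R^r$ to a nonrandom predictor $X\in\mathbb R^p$ through

$$
Y=\mu+\Gamma\eta X+\varepsilon,\qquad \varepsilon\sim N_r\big(0,\ \Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T\big). \tag{1}
$$

Here $O=[\Gamma\ \ \Gamma_0]$ is orthogonal, and $\Gamma$ has $u$ columns, $0\le u\le r$. Only $\Gamma^TY$ responds to the predictor, and exploiting this can greatly reduce estimation error.

Khare, Pal and Su [10] introduced a family of priors for (1), recalled in Section 2. These priors are improper, so the existence of the posterior must be proved. Theorem 1 of [10] asserts propriety under either of the following conditions.

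(A) $n>\max(r,p+3)$, where $n$ is the sample size.

(B) $n+2\alpha>1$, $\lambda,\lambda_0>0$, and $C$ is positive definite.

Theorem 2 of [10] asserts that the associated systematic and random scan Gibbs samplers are Harris ergodic. We know of no proofs of these two statements other than those in [10]. The later framework of Chakraborty and Su [4] uses a different parameterization and a different sampler.

The propriety theorem cannot be proved as printed, since neither (A) nor (B) is sufficient over the whole range of hyperparameters (Section 4). We identify the exceptions and prove all the remaining cases. Under (A), as in [10], a null set of data is excluded. We integrate the parameters in the same order as [10], but one column of $O$ at a time, and we treat the prior on $\eta$ as extra observations, a device going back to Theil and Goldberger [14]. The trace expansions and the partitioned matrix argument of [10] then reduce to univariate least squares. A singular residual matrix, which (A) permits but the argument in [10] does not cover, is handled by a short Gaussian averaging argument. For $u=r$, the resulting rank threshold is the one found by Berger, Sun and Song [3] for the shrinkage inverse Wishart distribution.

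The ergodicity proof in [10] builds a path between two given states, using an induction on $r$ for $O$ and a separate construction for the ordered variances, and then appeals to a convergence theorem for Markov chains. Our proof needs neither the paths nor such a theorem. It combines two known ideas. The first is that Gibbs updates are orthogonal projections [1, 6, 11]. The second is that exceptional starting points disappear once the law of the chain becomes absolutely continuous; see Roberts and Rosenthal [13] and Forré [7]. The Gibbs sampling theorem in [7] concerns coordinate updates on a product space and does not apply directly here. For the present sampler, the geometric input for both ideas comes from differentiating a product of plane rotations at the identity.

Section 2 describes the posterior, and Section 3 states the results. Counterexamples are given in Section 4, and the proofs are collected in Section 5.

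**1.2. *Some notation.*** We write $o_1,\dots,o_r$ for the columns of $O$, and $Q_A$ for the projection onto the orthogonal complement of the column space of $A$. For $i<j$, $R_{ij}(\theta)$ is the rotation through $\theta$ in the $(i,j)$ coordinate plane. The total variation distance is $\|\rho-\rho'\|_{\rm TV}=\sup_B|\rho(B)-\rho'(B)|$.

In [10], the sign of each column of $O$ is fixed by a convention. Equivalently, up to a null set, $O$ is an orthogonal matrix modulo column signs, with the measure induced by Haar probability measure. Our densities are invariant under these sign changes, so they may be integrated over either the full orthogonal group or $SO(r)$.

## 2. Prior and posterior distributions.

Following [10], take $\Omega=\operatorname{diag}(t_1,\dots,t_u)$ and $\Omega_0=\operatorname{diag}(t_{u+1},\dots,t_r)$, where

$$
t_1\ge\dots\ge t_u>0,\qquad t_{u+1}\ge\dots\ge t_r>0 .
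$$

We call these two groups of indices *blocks*. With respect to Lebesgue measure for $(\mu,\eta,t)$ and Haar measure for $O$, the prior density is proportional to

$$
b(O)\,|\Omega|^{-p/2}\exp\Big\{-\tfrac12\operatorname{tr}\big[\Omega^{-1}(\eta-\Gamma^T\mathbf e)C(\eta-\Gamma^T\mathbf e)^T\big]\Big\}
\prod_{i\le u}t_i^{-\alpha-1}e^{-\lambda/t_i}\prod_{i>u}t_i^{-\alpha_0-1}e^{-\lambda_0/t_i}.
$$

Here $\mathbf e$ is $r\times p$, $C$ is $p\times p$ and positive semi-definite, $\alpha\ge-(p/2+1)$, $\alpha_0\ge-1$ and $\lambda,\lambda_0\ge0$. The matrix Bingham factor is $b(O)=\exp\{-\frac12\operatorname{tr}(D^{-1}O^TGO)\}$, with $D$ positive diagonal and $G$ positive semi-definite. By compactness, it lies between two positive constants. The *uniform Haar prior* has $C=0$, $G=0$, $\lambda=\lambda_0=0$, $\alpha=-(p/2+1)$ and $\alpha_0=-1$.

Let $\mathbb Y$ ($n\times r$) and $\mathbb X$ ($n\times p$) contain $n$ independent observations from (1). As in [10], $\mathbb X$ has centered columns, and has rank $p$ if $n>p$. Let $\bar Y$ be the mean response and $\mathbb Y_c$ the centered version of $\mathbb Y$. Define the augmented data

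$$
\widetilde{\mathbb Y}=\begin{bmatrix}\mathbb Y_c\\ C^{1/2}\mathbf e^T\end{bmatrix},\qquad
\widetilde{\mathbb X}=\begin{bmatrix}\mathbb X\\ C^{1/2}\end{bmatrix},
$$

and put

$$
a=\frac{n-1}2+\alpha,\qquad S=\widetilde{\mathbb Y}^TQ_{\widetilde{\mathbb X}}\widetilde{\mathbb Y}+2\lambda I_r,
$$

$$
a_0=\frac{n-1}2+\alpha_0,\qquad S_0=\mathbb Y_c^T\mathbb Y_c+2\lambda_0I_r .
$$

Finally, let $(a_i,q_i)=(a,\,o_i^TSo_i)$ for $1\le i\le u$, and $(a_i,q_i)=(a_0,\,o_i^TS_0o_i)$ for $i>u$.

**LEMMA 1.** *If $u=0$ or $\mathbb X^T\mathbb X+C$ is positive definite, the integral of likelihood times prior over $(\mu,\eta)$ is a positive constant multiple of*

$$
f(O,t)=b(O)\prod_{i=1}^r t_i^{-a_i-1}e^{-q_i/(2t_i)} . \tag{2}
$$

*Otherwise, the integral is infinite.*

## 3. Propriety and ergodicity.

**3.1. *Conditions for posterior propriety.*** The following criterion holds for fixed data.

**THEOREM 1.** *Suppose that $\mathbb X^T\mathbb X+C$ and $S_0$ are positive definite, and let $m=\operatorname{rank}S$. The posterior is proper if and only if both of the following hold.*

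1. *If $u<r$, then $a_0>0$.*
2. *If $u>0$, then $a>0$, and either $m=r$ or $m>2a$.*

This settles the status of conditions (A) and (B).

**COROLLARY 1.** (a) *Assume* (A). *For almost every $\mathbb Y$, the posterior is improper if*

$$
u>0,\qquad m<r\qquad\text{and}\qquad m\le n-1+2\alpha, \tag{3}
$$

*and is proper otherwise. In particular, it is almost surely proper if $\lambda>0$, or if $n>r+p$, or if $\alpha<-p/2$. The last case includes the uniform Haar prior.*

(b) *Assume* (B). *For every $\mathbb Y$, the posterior is proper if and only if $u=r$ or $n+2\alpha_0>1$. In particular, it is proper if $n\ge4$ or $\alpha_0>0$.*

**3.2. *Sampling from the posterior.*** Suppose that the posterior is proper, and let $\Pi$ be the posterior law of $(O,t)$, whose density is proportional to (2). The samplers of [10] run on $(O,t)$ and use two kinds of update.

- *Variance update $i$.* Redraw $t_i$ from the density proportional to $f$, with everything else fixed. This is an inverse gamma law truncated to the interval between the neighbors of $t_i$ in its block, with $\infty$ and $0$ at the two ends of the block.
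- *Column update $(i,j)$.* Replace $O$ by $OR_{ij}(\theta)$, where $\theta\in[0,2\pi)$ has density proportional to $f(OR_{ij}(\theta),t)$. Modulo signs, this draws $(o_i,o_j)$ from its generalized Bingham conditional law. Such two-column updates appear in Hoff [9].

On a null set of states, a variance update may be undefined because of ties or because $q_i=0$. In that event we leave $t_i$ unchanged, so that every starting point is allowed.

**DEFINITION 1.** A *scan* assigns positive probabilities to finitely many finite lists of updates, in such a way that each update occurs in some list. One iteration of the sampler draws a list, independently of the past, and carries it out.

A systematic scan has a single list. Choosing one update at random is a scan, and so is updating all the variances and then a random pair of columns.

**THEOREM 2.** *Suppose that the posterior is proper. The transition kernel $K$ of any scan satisfies*

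$$
\|K^k(x,\cdot)-\Pi\|_{\rm TV}\longrightarrow0\qquad\text{for every state }x. \tag{4}
$$

*The chain is Harris ergodic, that is, $\Pi$-irreducible, aperiodic and positive Harris recurrent. The same conclusions hold for the full posterior if each iteration ends by drawing $(\mu,\eta)$ from its conditional law given $(O,t)$.*

**REMARK 1.** We have taken the updates from their description in Sections 3.3 and 5.3 of [10]. The exact schedules are in the supplement to that paper, which we have not consulted. Definition 1 is broad so that Theorem 2 does not depend on those details.

## 4. Two counterexamples.

**4.1. *Condition* (A).** Let $\max(r,p+3)<n\le r+p$; for instance, let $(n,p,r)=(5,1,4)$. Take $u\ge1$, $C=0$ and $\alpha=\lambda=0$. Then $S$ is the ordinary residual sum of squares matrix, so $m\le n-p-1<r$. Thus (3) holds, and the posterior is almost surely improper.

The discrepancy comes from Lemma 2 of [10], which declares the residual matrix positive definite when $n>\max(r,p)$. Positive definiteness requires $n>r+p$. In the range above, the final bound in the proof in [10] is infinite even for the uniform Haar prior, although Corollary 1 shows that this prior gives a proper posterior.

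**4.2. *Condition* (B).** Take $n=3$, $u<r$, $C=I_p$, $\alpha=\lambda=\lambda_0=1$ and $\alpha_0=-1$. Then (B) holds but $a_0=0$. As $t_{u+1}\to\infty$, the function (2) decays like $1/t_{u+1}$, so the posterior is improper for all data.

## 5. Technical proofs.

**5.1. *Proof of Lemma 1.*** Fix $(O,t)$, make the orthogonal change of variable $\xi=O^T\mu$, and let $\eta_i^T$ be the $i$th row of $\eta$. The vectors $\mathbb Yo_i$ follow independent univariate regressions with intercepts $\xi_i$ and variances $t_i$. The slope is $\eta_i$ for $i\le u$ and zero for $i>u$. Since $\mathbb X$ is centered, likelihood times prior is proportional to $b(O)$ times the product of the factors

$$
t_i^{-(n+p)/2-\alpha-1}\exp\Big\{-\frac{n(\xi_i-o_i^T\bar Y)^2+|\widetilde{\mathbb Y}o_i-\widetilde{\mathbb X}\eta_i|^2+2\lambda}{2t_i}\Big\},\qquad i\le u,
$$

$$
t_i^{-n/2-\alpha_0-1}\exp\Big\{-\frac{n(\xi_i-o_i^T\bar Y)^2+|\mathbb Y_co_i|^2+2\lambda_0}{2t_i}\Big\},\qquad i>u.
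$$

Integration over $\xi_i$ contributes a constant times $t_i^{1/2}$. If $\widetilde{\mathbb X}^T\widetilde{\mathbb X}=\mathbb X^T\mathbb X+C$ is nonsingular, integration over $\eta_i$ contributes a constant times $t_i^{p/2}$ and leaves the residual sum of squares $|Q_{\widetilde{\mathbb X}}\widetilde{\mathbb Y}o_i|^2$ in the exponent. This gives (2). If the matrix is singular and $u>0$, the integrand is constant along a direction of $\eta_1$, and the integral diverges. $\square$

**5.2. *Proofs of Theorem 1 and Corollary 1.*** The following lemma is needed only because $S$ may be singular.

**LEMMA 2.** *Let $a>0$ and $1\le u\le r$, and let $O$ be Haar distributed. For a positive semi-definite $r\times r$ matrix $A$ of rank $m$,*

$$
J(A)=E\prod_{i=1}^u(o_i^TAo_i)^{-a}
$$

*is finite if and only if $m=r$ or $m>2a$.*

PROOF. The matrix $A$ lies between two positive multiples of a projection $P$ of rank $m$. By Haar invariance, finiteness of $J(A)$ therefore depends only on $m$. The cases $m=0$ and $m=r$ are clear, so let $0<m<r$.

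Suppose that $m>2a$. Let $Z$ be an $m\times r$ matrix of independent standard normal variables, independent of $O$. Given $O$, the vectors $Zo_i$ are independent $N_m(0,I_m)$. Hence

$$
E\,J(Z^TZ)=\big\{E(\chi^2_m)^{-a}\big\}^u<\infty .
$$

So $J$ is finite at some matrix of rank $m$, and therefore at all of them.

If $m\le2a$, then $o_i^TPo_i\le1$ gives $J(P)\ge E(o_1^TPo_1)^{-a}$. This is infinite because $o_1^TPo_1\sim\operatorname{Beta}(m/2,(r-m)/2)$. $\square$

PROOF OF THEOREM 1. Deleting $b$ from (2) does not affect integrability. The remaining function and the reference measure are invariant under permutations of the pairs $(o_i,t_i)$ within a block. Dropping the order constraints thus multiplies the integral by $u!\,(r-u)!$. Now $\int_0^\infty t^{-c-1}e^{-q/(2t)}\,dt$ is a finite multiple of $q^{-c}$ when $c,q>0$, and is infinite when $c\le0$ or $q=0$. Hence $f$ is integrable if and only if

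$$
a_1,\dots,a_r>0\qquad\text{and}\qquad E\prod_{i=1}^rq_i^{-a_i}<\infty, \tag{5}
$$

with $O$ Haar distributed. So far we have not used the hypothesis on $S_0$. It places the factors with $i>u$ between positive constants, and Lemma 2 deals with the others. $\square$

PROOF OF COROLLARY 1. Under (B), the matrices $\mathbb X^T\mathbb X+C$, $S$ and $S_0$ are positive definite, and $a>0$. Only condition 1 of Theorem 1 remains, which proves (b).

Under (A), $\mathbb X$ has rank $p$, $2a\ge n-p-3>0$ and $2a_0\ge n-3>0$. If $Q$ is a fixed projection of rank $k$, then $Q\mathbb Y$ has rank $\min(r,k)$ for almost every $\mathbb Y$. Taking $k=n-1\ge r$ shows that $S_0$ is almost surely positive definite, so Theorem 1 gives criterion (3). Adding observations cannot decrease a residual sum of squares, so

$$
S\succeq\mathbb Y_c^TQ_{\mathbb X}\mathbb Y_c+2\lambda I_r .
$$

Thus $m\ge\min(r,n-p-1)$ almost surely, and $m=r$ if $\lambda>0$. This rules out (3) in each of the three listed cases. $\square$

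**5.3. *Proof of Theorem 2.*** We use two elementary facts. The first belongs to the classical description of $SO(r)$ by plane rotations (see [2]), although we need no explicit parameterization.

**LEMMA 3.** *The plane rotations generate $SO(r)$. Moreover, let $\Phi(\theta)=R_{i_1j_1}(\theta_1)\cdots R_{i_Lj_L}(\theta_L)$, where every pair $i<j$ occurs at least once. Then the inverse image under $\Phi$ of a Haar null set is Lebesgue null.*

PROOF. Assume $r\ge2$, as otherwise there is nothing to prove. The partial derivatives of $\Phi$ at $0$ span the skew-symmetric matrices, so $\Phi$ is a submersion into $SO(r)$ at $0$. Its image contains a neighborhood of the identity, and any such neighborhood generates the connected group $SO(r)$.

Also, some minor of order $r(r-1)/2$ of the derivative is nonzero at $0$. Being a trigonometric polynomial, it is nonzero almost everywhere. Off a null set, $\Phi$ is therefore a coordinate projection in suitable local charts, and Fubini's theorem gives the second claim. $\square$

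The second fact is a version of Halperin's theorem [8]; see [11] for references on averages of projections. The proof is Kakutani's argument, as presented in [12], combined with convexity.

**LEMMA 4.** *Let $T$ be a finite convex combination, with positive weights, of finite products of orthogonal projections on a Hilbert space. If no nonzero vector is fixed by all these projections, then $T^kg\to0$ for every $g$.*

PROOF. Let $N$ bound the lengths of the products. We have

$$
\|g-Tg\|^2+N\|Tg\|^2\le N\|g\|^2. \tag{6}
$$

For a single product, this follows from $\|h-Ph\|^2=\|h\|^2-\|Ph\|^2$ by telescoping and the Cauchy–Schwarz inequality. The general case follows because the left side is convex in $T$. Since $\|T^kg\|$ decreases to a limit, applying (6) to $T^kg$ gives $T^k(I-T)g\to0$.

As $\|T\|\le1$, it remains to show that $I-T$ has dense range. If $h$ is orthogonal to that range, then $T^*h=h$, so each product in $T^*$ preserves the norm of $h$. A projection strictly shortens any vector that it moves. Hence every factor fixes $h$, and $h=0$. $\square$

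PROOF OF THEOREM 2. We may run the chain on $SO(r)$ without normalizing signs. Indeed, $f$ is sign invariant, and $\Delta R_{ij}(\theta)=R_{ij}(\pm\theta)\Delta$ for any diagonal sign matrix $\Delta$. Passing to sign classes therefore recovers the original chain, and it cannot increase total variation distance. Since $f>0$, $\Pi$ has the same null sets as the reference measure.

*Step 1: absolutely continuous initial laws converge.* Each update acts on $L^2(\Pi)$ as a conditional expectation, and hence as an orthogonal projection. For a column update, the conditioning is on $t$ and the orbit $\{OR_{ij}(\theta)\}_\theta$, by invariance of Haar measure.

Suppose that $h$ is fixed by all the updates. Then $h(OR,t)=h(O,t)$ almost everywhere for each plane rotation $R$, and so for each $R\in SO(r)$ by Lemma 3. By Fubini's theorem, $h$ is almost everywhere a function of $t$ alone. For each $i$, it also agrees almost everywhere with a function not involving $t_i$. It is therefore almost everywhere constant on each open box of strictly ordered vectors $t$. These vectors form a connected open set, so $h$ is almost everywhere constant.

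Lemma 4 now applies to the adjoint $K^*$ on the functions of mean zero. If the initial law has $\Pi$-density $g\in L^2(\Pi)$, its density after $k$ iterations is $(K^*)^kg$, which tends to $1$ in $L^2$ and hence in $L^1$. Such densities are $L^1$-dense among all densities, and $K$ contracts total variation. Thus $\rho K^k\to\Pi$ in total variation for every probability measure $\rho\ll\Pi$.

*Step 2: the law becomes absolutely continuous.* Call a finite list of updates a *sweep* if it contains each update at least once. Call a state *regular* if all $q_i>0$ and neither block has a tie. By (5), all $a_i>0$, so every update is defined at a regular state. Updates almost surely preserve each strict inequality between neighboring variances. They also almost surely preserve $q_i>0$, since along a rotation $q_i$ is a trigonometric polynomial that is nonzero at $\theta=0$.

In a sweep from a regular state $(O,t)$, each scalar draw therefore has a Lebesgue density given the earlier draws. So the vector of angles $\theta$ and the final variances $t'$ have a joint density. By Lemma 3 and Fubini's theorem, the final state $(O\Phi(\theta),t')$ has an absolutely continuous law.

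An arbitrary state almost surely becomes regular within $r$ sweeps. Indeed, the angles always have a joint density, so one sweep makes the law of $O$ absolutely continuous. By (5), all $q_i$ are then positive almost surely. Each further sweep removes the first remaining tie $t_i=t_{i+1}$ in a block, because the interval for updating $t_i$ is nonempty, and there are at most $r-1$ ties. Thus any $r+1$ successive sweeps produce an absolutely continuous law from any state.

*Step 3: conclusion.* Let $\epsilon_k$ be the probability that the updates in the first $k$ iterations cannot be divided into $r+1$ successive sweeps. Every update almost surely occurs infinitely often, so $\epsilon_k\to0$. Conditioning on the lists and using Step 2, we see that $K^k(x,\cdot)$ has an absolutely continuous part of mass at least $1-\epsilon_k$. Step 1 gives

$$
\limsup_{l\to\infty}\|K^l(x,\cdot)-\Pi\|_{\rm TV}\le\epsilon_k ,
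$$

and (4) follows.

The law $\Pi$ is invariant, and (4) implies $\Pi$-irreducibility and aperiodicity. For Harris recurrence, let $\Pi(B)>0$, and let $F$ be the event that the chain $(x_k)$ visits $B$ infinitely often. By (4), $P_x(F)\ge\Pi(B)$ for every $x$. By Lévy's zero–one law, $P_{x_k}(F)\to1_F$ almost surely. Hence $P_x(F)=1$ for every $x$.

Finally, appending an exact conditional draw of $(\mu,\eta)$ leaves the distance in (4) unchanged, so the same conclusions hold for the full posterior. $\square$

## REFERENCES

[1] AMIT, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Multivariate Anal.* **38** 82–99.

[2] ANDERSON, T. W., OLKIN, I. and UNDERHILL, L. G. (1987). Generation of random orthogonal matrices. *SIAM J. Sci. Statist. Comput.* **8** 625–629.

[3] BERGER, J. O., SUN, D. and SONG, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. *Ann. Statist.* **48** 2381–2403.

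[4] CHAKRABORTY, S. and SU, Z. (2024). A comprehensive Bayesian framework for envelope models. *J. Amer. Statist. Assoc.* **119** 2129–2139.

[5] COOK, R. D., LI, B. and CHIAROMONTE, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20** 927–960.

[6] DIACONIS, P., KHARE, K. and SALOFF-COSTE, L. (2010). Stochastic alternating projections. *Illinois J. Math.* **54** 963–979.

[7] FORRÉ, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. Preprint, arXiv:2608.03353.

[8] HALPERIN, I. (1962). The product of projection operators. *Acta Sci. Math. (Szeged)* **23** 96–99.

[9] HOFF, P. D. (2009). Simulation of the matrix Bingham–von Mises–Fisher distribution, with applications to multivariate and relational data. *J. Comput. Graph. Statist.* **18** 438–456.

[10] KHARE, K., PAL, S. and SU, Z. (2017). A Bayesian approach for envelope models. *Ann. Statist.* **45** 196–222.

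[11] MAK, X. and HOBERT, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. Preprint, arXiv:2601.06745.

[12] NETYANUN, A. and SOLMON, D. C. (2006). Iterated products of projections in Hilbert space. *Amer. Math. Monthly* **113** 644–648.

[13] ROBERTS, G. O. and ROSENTHAL, J. S. (2006). Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. *Ann. Appl. Probab.* **16** 2123–2139.

[14] THEIL, H. and GOLDBERGER, A. S. (1961). On pure and mixed statistical estimation in economics. *Internat. Econom. Rev.* **2** 65–78.
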